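# Robust Adaptive Model Predictive Control with Persistent Excitation for All Disturbances under a Non-Masking Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained linear systems with affine parametric uncertainty and bounded disturbances. The true plant is assumed reachable, and a robustly stabilizing gain and an invariant terminal set are assumed known. We give an adaptive predictive controller that solves one quadratic program per step and adds a model-free probing signal to the solution. If the disturbance cannot mask any parameter direction, a suitably tuned controller is persistently exciting, after an initial transient, on every window of a fixed length and for every disturbance sequence. The condition is exact for linear feedback with an injected signal confined to a given polytope: when it fails and the disturbance is i.i.d. with full support, every such law almost surely fails to be persistently exciting. Without the condition, and for i.i.d. disturbances, the controller keeps the expected excitation level bounded away from zero using the shortest window for which any controller can do so. Recursive feasibility and input-to-state stability are retained.

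## 1 Introduction

Adaptive model predictive control (MPC) refines a model while using it to enforce constraints. Tube methods with set-membership identification provide robust feasibility and stability (Lorenzen et al., 2019). Convergence of their estimates relies on persistent excitation (PE), a uniform lower bound on the information collected in every time window (Lu et al., 2021). This bound is hard to enforce because it is nonconvex and the regressor depends on the disturbance.

One group of methods constrains the input. Marafioti et al. (2014) impose a nonconvex PE constraint. Hernandez Vicente and Trodden (2019) reserve part of the input for excitation and obtain a PE regressor for plants without additive disturbances. Brüggemann and Bitmead (2022) obtain local guarantees near an exciting reference trajectory.

A second group uses random signals. Added noise gives high-probability excitation and estimation bounds when an i.i.d. disturbance acts on all state directions (Li et al., 2024; Xu and Li, 2024; Lei et al., 2026). Our starting point is Theorem 9 of Lu and Cannon (2022a), which bounds the expected closed loop PE coefficient with non-zero probability. It assumes i.i.d. disturbances and reachability along all parameter sequences, and it uses a semidefinite program followed by a sampled check. Lu and Cannon (2022b) reduce the computation and obtain excitation on infinitely many windows. These results do not give a uniform bound on every window.

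Experiment design addresses related questions for a single finite experiment. Van Waarde (2021) gives an online design of minimal length for noise-free systems. Venkatasubramanian et al. (2024) treat energy-bounded disturbances, and Shakouri et al. (2026) study universal inputs for set-membership identification. Wang et al. (2026) design inputs online to reach a prescribed smallest singular value of the data matrix under bounded disturbances. To our knowledge, earlier work does not determine when a feedback probing signal confined to a prescribed set can sustain PE against every disturbance.

We answer this question and strengthen the theorem of Lu and Cannon (2022a) in three ways.

- We obtain PE on every window and for every disturbance sequence, provided no parameter direction can be *masked*. This condition is necessary and sufficient within the class of laws $u_t\in Kx_t+\mathcal S$, even if these laws may use the true parameters. The guaranteed window can be long.
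- Without a masking condition, and for disturbances independent of the injected noise, the PE coefficient is almost surely positive on short windows. For i.i.d. disturbances we determine the shortest window on which its expectation can be bounded away from zero, and attain it.
- The controller needs only a quadratic program, with no posterior check, and has the same set of feasible initial states. Reachability is required only at the true parameter.

Section 2 develops the excitation results. Section 3 defines the controller and proves the main result, Theorem 12. Section 4 computes the exact probing threshold for the example of Lu and Cannon (2022a) and shows that feedback in the probing signal can be essential.

*Notation:* The Euclidean norm is $\|x\|$, and $\|x\|_P=(x^\top Px)^{1/2}$. We write $\oplus$ for the Minkowski sum, $\mathrm{Co}$ for the convex hull, $\mathcal I$ for the identity, $[x]_i$ for the $i$th element of $x$, and $(a)_+=\max\{a,0\}$. The integers from $a$ to $b$ form $\mathbb N_{[a,b]}$. Polytopes are nonempty, convex and compact.

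## 2 Persistent excitation conditions

### 2.1 Problem formulation

Consider the system
$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t \tag{1}$$
with a given initial state and polytopic constraints $x_t\in\mathcal X\subset\mathbb R^{n_x}$, $u_t\in\mathcal U\subset\mathbb R^{n_u}$. The following assumptions hold throughout the paper.

**Assumption 1 (Disturbance).** $w_t\in\mathcal W$, where $\mathcal W$ is a known polytope containing the origin.

**Assumption 2 (Model).**
(a) $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$, where the matrices are known and $(A_1,B_1),\dots,(A_p,B_p)$ are linearly independent.
(b) $\theta^*$ lies in a known polytope $\Theta_0$.
(c) $(A(\theta^*),B(\theta^*))$ is reachable.

**Assumption 3 (Stability).** A gain $K$, a matrix $P\succ0$ and $\lambda\in(0,1)$ are known such that $A_K(\theta)=A(\theta)+B(\theta)K$ satisfies $\|A_K(\theta)x\|_P\le\lambda\|x\|_P$ for all $x$ and all $\theta\in\Theta_0$.

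The disturbance has no probabilistic model unless one is stated. When it is i.i.d., we call a control law *causal* if $w_t$ is independent of $(u_0,\dots,u_t,w_0,\dots,w_{t-1})$ for every $t$. Such a law may be randomized and may depend on $\theta^*$.

We abbreviate $A_K=A_K(\theta^*)$ and $B=B(\theta^*)$, and consider inputs
$$u_t=Kx_t+v_t+s_t. \tag{2}$$
The probing signal $s_t$ lies in a polytope $\mathcal S=\mathrm{Co}\{s^{(1)},\dots,s^{(\nu)}\}$ with the origin in its interior. The term $v_t$ will be chosen by the MPC optimization. At specified times it will be restricted to a polytope $\mathcal V\ni0$, which may be $\{0\}$.

### 2.2 Set-based parameter identification

The regressor is $\Phi_t=\Phi(x_t,u_t)$, where
$$\Phi(x,u)=[\,A_1x+B_1u\ \ \cdots\ \ A_px+B_pu\,].$$
The parameters consistent with the transition at time $t$ form the set
$$\Delta_{t+1}=\{\theta: x_{t+1}-A(\theta)x_t-B(\theta)u_t\in F\mathcal W\}=\{\theta:\Phi_t(\theta^*-\theta)+Fw_t\in F\mathcal W\}.$$
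For a window length $N_u$, the closed loop PE coefficient is
$$\epsilon_t=\lambda_{\min}\Big(\sum_{k=t-N_u+1}^{t}\Phi_k^\top\Phi_k\Big).$$
We use the same symbol when the length $N_u(t)$ varies with time. The PE condition requires a fixed $N_u$, a time $t_0$ and $\epsilon_\Phi>0$ such that
$$\epsilon_t\ge\epsilon_\Phi\qquad\text{for all }t\ge t_0. \tag{3}$$

For completeness we include a variant of the convergence result of Lu et al. (2021).

**Lemma 1.** Let $w_t$ be i.i.d. with every vertex of $\mathcal W$ in its support. Let the control law be causal and satisfy the constraints. Suppose there is a constant $\kappa>0$ such that, for each $\eta$, almost surely $\|\Phi_t\eta\|\ge\kappa\|\eta\|$ infinitely often. Then $\Theta_t=\Theta_{t-1}\cap\Delta_t$ converges to $\{\theta^*\}$ almost surely.

**Proof.** Fix $\theta\ne\theta^*$ and put $\eta=\theta^*-\theta$ and $a=\kappa\|\eta\|$. At a time with $\|\Phi_t\eta\|\ge a$, let $e=\Phi_t\eta/\|\Phi_t\eta\|$. The maximum of $e^\top Fw$ over $\mathcal W$ is attained at a vertex. Hence $e^\top Fw_t$ is within $a/2$ of this maximum with conditional probability bounded below by a positive constant. In that event $\Delta_{t+1}$ excludes every $\theta'$ with $\|\Phi_t(\theta'-\theta)\|<a/2$.

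Since $\Phi_t$ is bounded, the conditional Borel–Cantelli lemma shows that a fixed neighbourhood of $\theta$ is almost surely excluded. Countably many such neighbourhoods cover $\Theta_0\setminus\{\theta^*\}$, and the sets $\Theta_t$ are compact and nested. ∎

### 2.3 Regressor under linear feedback with an arbitrary injected signal

For a direction $\eta\in\mathbb R^p$ define $C_\eta=\sum_i[\eta]_i(A_i+B_iK)$ and $D_\eta=\sum_i[\eta]_iB_i$. Under (2),
$$\Phi_t\eta=C_\eta x_t+D_\eta(v_t+s_t).$$

**Definition 2.** A unit vector $\eta$ is *maskable* if there is a nonempty compact convex set $\mathcal M$ with the following property. For each $x\in\mathcal M$ there is $v\in\mathcal V$ such that, for every $s\in\mathcal S$,
$$C_\eta x+D_\eta(v+s)=0,\qquad A_Kx+B(v+s)+Fw\in\mathcal M\ \text{ for some }w\in\mathcal W. \tag{4}$$

Thus $\mathcal M$ is a controlled invariant set (cf. Bertsekas, 1972) in which the disturbance acts as the controller and the probing signal as its opponent. This is a bounded counterpart of disturbance decoupling (Wonham, 1985). The next result shows that masking defeats every probing law, even when the disturbance is random.

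**Theorem 3.** Let $\mathcal V=\{0\}$ and suppose some direction is maskable. Let $w_t$ be i.i.d. with support $\mathcal W$. Then, for every causal law $u_t\in Kx_t+\mathcal S$ and any deterministic window lengths $N_u(t)=o(\ln t)$,
$$\liminf_{t\to\infty}\ \epsilon_t/N_u(t)=0\quad\text{almost surely}.$$
In particular, (3) almost surely fails for every fixed $N_u$.

**Proof.** Let $\eta$ and $\mathcal M$ satisfy (4), and let $e_t$ be the distance from $x_t$ to $\mathcal M$ in $\|\cdot\|_P$. By Assumption 3, $e_t\le\bar e$ for some constant $\bar e$. By (4), $\|\Phi_t\eta\|\le c_0e_t$ for some constant $c_0$.

Fix $\delta>0$. Compactness and full support give
$$\pi:=\inf_{w\in\mathcal W}\mathbb P\{\|F(w_t-w)\|_P\le\delta\}>0.$$
Apply (4) to $s_t$ and the point of $\mathcal M$ nearest to $x_t$. This shows that the event $E_t=\{e_{t+1}\le\lambda e_t+\delta\}$ has probability at least $\pi$, conditionally on the past and $s_t$.

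Choose $k$ with $\lambda^k\bar e\le\delta$, and let $\ell=k+\max_{T\le t\le2T}N_u(t)$, so that $\ell=o(\ln T)$. The interval $\mathbb N_{[T,2T-1]}$ contains $\lfloor T/\ell\rfloor$ disjoint blocks of length $\ell$. The probability that some $E_t$ fails in every block is at most $(1-\pi^\ell)^{\lfloor T/\ell\rfloor}$, which tends to zero as $T\to\infty$.

If all $E_t$ occur in the block starting at $\tau$, then $e_i\le2\delta/(1-\lambda)$ for $i\in\mathbb N_{[\tau+k,\tau+\ell]}$. At $t=\tau+\ell$ we then have
$$\epsilon_t/N_u(t)\le\big(2c_0\delta/(1-\lambda)\big)^2.$$
This inequality therefore holds infinitely often with probability 1. Let $\delta\to0$ along a sequence. ∎

To measure how far the system is from being maskable, we use trees of disturbance responses. A *word* $a$ is a finite sequence of symbols from $\mathbb N_{[1,\nu]}$. Its length is $|a|$, and $aj$ denotes $a$ followed by $j$. A *tree* is a choice of $\xi_\emptyset\in\mathcal X$, $v_a\in\mathcal V$ and $w_{aj}\in\mathcal W$ for all $a$ and $j$. Its states and outputs are
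$$\xi_{aj}=A_K\xi_a+B(v_a+s^{(j)})+Fw_{aj},\qquad y_{aj}=C_\eta\xi_a+D_\eta(v_a+s^{(j)}). \tag{5}$$
By Assumption 3 these are bounded uniformly over words, trees, unit vectors $\eta$ and $\theta^*\in\Theta_0$. The *excitation margin at depth* $h\ge0$ is
$$\rho_h=\min_{\|\eta\|=1}\ \min_{\text{trees}}\ \max_{0\le i\le h}\ \frac1{\nu^{i+1}}\sum_{|a|=i}\sum_{j=1}^\nu\|y_{aj}\|. \tag{6}$$
It is nondecreasing in $h$.

**Lemma 4.** If no direction is maskable, then $\rho_h>0$ for all sufficiently large $h$. If this hypothesis holds for every $\theta^*\in\Theta_0$, then $\min_{\theta^*\in\Theta_0}\rho_h>0$ for all sufficiently large $h$.

**Proof.** Suppose $\rho_h=0$ for all $h$. The pairs consisting of a unit vector and a tree form a compact product space. Those with $y_{aj}=0$ for all $|a|\le h$ and all $j$ form a nonempty closed subset, and these subsets decrease with $h$. Hence some pair has all its outputs equal to zero.

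Let $\mathcal M$ be the closed convex hull of its states. Consider the tuples $(x,v,w_1,\dots,w_\nu)\in\mathcal M\times\mathcal V\times\mathcal W^\nu$ for which (4) holds with $(s,w)=(s^{(j)},w_j)$ for each $j$. They form a compact convex set. Its projection onto $x$ contains every $\xi_a$, and therefore equals $\mathcal M$. Convex combinations over $j$ give (4) for all $s\in\mathcal S$, so $\eta$ is maskable.

The second statement follows by including $\theta^*$ as a further coordinate of the product space. ∎

**Remark 5.** No direction is maskable if $\mathcal W$ is sufficiently small. Indeed, (4) forces $D_\eta=0$ because $\mathcal S$ has an interior point. If $\mathcal W=\{0\}$, then $\mathrm{span}(\mathcal M-\mathcal M)$ contains $\mathrm{im}\,B$ and is $A_K$-invariant, so it equals $\mathbb R^{n_x}$. This gives $C_\eta=0$, contradicting Assumption 2(a). Thus some $\rho_h$ is positive for $\mathcal W=\{0\}$, and by (5) it remains positive for small $\mathcal W$. Smallness is not necessary, as Section 4 shows.

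### 2.4 Regressor under balanced probing

We now construct a signal that realizes the margin (6) without using the model. It selects vertices of $\mathcal S$ so that, among the times with the same recent probing history, each vertex is used about equally often and at about the same average state. By linearity, these averages nearly form a tree.

Fix $h\ge0$ and $\gamma\in[0,1]$, and consider the times $t=0,\dots,L-1$. Let $j_t$ be the index selected at time $t$, with $j_t=1$ for $t<0$. Define the *context* $\sigma_t=(j_{t-h},\dots,j_{t-1})$ and the vector $\psi_t=[\,1\ \ x_t^\top\ \ v_t^\top]^\top$. The *balanced probing rule* is
$$j_t=\operatorname*{argmin}_{j\in\mathbb N_{[1,\nu]}}\ \psi_t^\top\!\!\sum_{\substack{0\le k<t\\ \sigma_k=\sigma_t,\ j_k=j}}\!\!\psi_k,\qquad s_t=(1-\gamma)s^{(j_t)}+\gamma\zeta_t, \tag{7}$$
where ties go to the smallest index. For now $\zeta_t\in\mathcal S$ is arbitrary. If the sums are stored, each step requires $\nu$ inner products. Put
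$$\mu=(h+1)\sqrt{\nu^{h+1}/L}+\gamma.$$

**Theorem 6.** There is a constant $c$, determined by the known problem data and independent of $\theta^*$, $h$, $L$ and $\gamma$, with the following property. Let $L\ge\max\{2h,1\}$. Every trajectory of (1), (2), (7) with $x_t\in\mathcal X$, $v_t\in\mathcal V$ and $w_t\in\mathcal W$ for $0\le t<L$ satisfies
$$\sum_{t=0}^{L-1}\Phi_t^\top\Phi_t\succeq\frac L2\,(\rho_h-c\mu)_+^2\,\mathcal I. \tag{8}$$

**Proof.** The constants $c_1,c_2,\dots$ below depend only on the known data.

*Step 1: balance.* This step is the potential argument of Blackwell (1956), applied separately in each context as in calibrated forecasting (Foster and Vohra, 1998). Define
$$r_{\sigma,j}(t)=\sum_{0\le k<t,\ \sigma_k=\sigma}\big(\mathbf 1\{j_k=j\}-1/\nu\big)\psi_k,$$
and stack these $\nu^{h+1}$ vectors into $R(t)$. We have $\sum_jr_{\sigma,j}(t)=0$, and $j_t$ minimizes $\psi_t^\top r_{\sigma_t,j}(t)$ over $j$. Hence $\psi_t^\top r_{\sigma_t,j_t}(t)\le0$, and
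$$\|R(t+1)\|^2-\|R(t)\|^2=2\psi_t^\top r_{\sigma_t,j_t}(t)+(1-1/\nu)\|\psi_t\|^2\le c_1^2,$$
where $c_1$ bounds $\|\psi_t\|$. Thus $\|R(t)\|\le c_1\sqrt L$ for $t\le L$.

*Step 2: word frequencies.* Let $m=L-h\ge L/2$. For a word $a$ of length $i\le h+1$ put
$$I_a=\{\tau\in\mathbb N_{[0,m-1]}:(j_\tau,\dots,j_{\tau+i-1})=a\},\qquad n_a=|I_a|.$$
In the rest of the proof $i\le h$, and sums over $a$ run over words of length $i$. Define
$$d_{aj}=\sum_{\tau\in I_{aj}}\psi_{\tau+i}-\frac1\nu\sum_{\tau\in I_a}\psi_{\tau+i}.$$
For $0\le\tau<m$, we have $\tau\in I_a$ exactly when $\sigma_{\tau+i}$ ends with $a$. Therefore
$$d_{aj}=\sum_{\sigma\text{ ending with }a}\big(r_{\sigma,j}(m+i)-r_{\sigma,j}(i)\big).$$
Each context ends with exactly one word of length $i$. Step 1 and the Cauchy–Schwarz inequality give
$$\sum_{a,j}\|d_{aj}\|\le\beta:=2c_1\sqrt{\nu^{h+1}L}. \tag{9}$$
The first element of $d_{aj}$ is $n_{aj}-n_a/\nu$, and $n_\emptyset=m$. Induction on $i$ yields
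$$\sum_{a,j}\big|n_{aj}-m\nu^{-(i+1)}\big|\le(i+1)\beta. \tag{10}$$

*Step 3: a tree built from the data.* Let $\xi_\emptyset$ be the mean of $x_\tau$ over $I_\emptyset$. Let $v_a$ be the mean of $v_{\tau+i}$ over $I_a$, and let $w_{aj}$ be the mean of $w_{\tau+i}$ over $I_{aj}$. Use zero for empty index sets and for longer words. By convexity this is a tree, with states given by (5). Define the errors
$$e_a=\sum_{\tau\in I_a}(x_{\tau+i}-\xi_a),\qquad f_{aj}=\sum_{\tau\in I_{aj}}(x_{\tau+i}-\xi_a),$$
$$g_{aj}=\sum_{\tau\in I_{aj}}\big(v_{\tau+i}+s_{\tau+i}-v_a-s^{(j)}\big).$$
Then $e_\emptyset=0$. Since $\sum_{\tau\in I_a}(v_{\tau+i}-v_a)=0$,
$$f_{aj}=\frac{e_a}\nu+[\,-\xi_a\ \ \mathcal I\ \ 0\,]\,d_{aj},\qquad g_{aj}=[\,-v_a\ \ 0\ \ \mathcal I\,]\,d_{aj}+\gamma\sum_{\tau\in I_{aj}}(\zeta_{\tau+i}-s^{(j)}).$$
For $i<h$, subtract (5) from (1) and sum over $I_{aj}$. The disturbances cancel by the choice of $w_{aj}$, leaving
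$$e_{aj}=A_Kf_{aj}+Bg_{aj}.$$
These identities, together with (9) and Assumption 3, give
$$\sum_{a,j}\|g_{aj}\|\le c_2(\beta+\gamma m),\qquad \sum_{a,j}\|f_{aj}\|_P\le\sum_a\|e_a\|_P+c_2\beta,$$
and, for $i<h$,
$$\sum_{a,j}\|e_{aj}\|_P\le\lambda\sum_{a,j}\|f_{aj}\|_P+c_3(\beta+\gamma m).$$
Since $\lambda<1$, summing a geometric series shows that, for every $i\le h$,
$$\sum_{a,j}\big(\|f_{aj}\|+\|g_{aj}\|\big)\le c_4(\beta+\gamma m). \tag{11}$$

*Step 4: excitation.* For any unit vector $\eta$,
$$\sum_{\tau\in I_{aj}}\Phi_{\tau+i}\eta=n_{aj}y_{aj}+C_\eta f_{aj}+D_\eta g_{aj}.$$
The sets $I_{aj}$ partition $\mathbb N_{[0,m-1]}$, and the outputs $y_{aj}$ are uniformly bounded. The triangle inequality, (10) and (11) therefore give
$$\sum_{\tau=0}^{m-1}\|\Phi_{\tau+i}\eta\|\ge\frac m{\nu^{i+1}}\sum_{a,j}\|y_{aj}\|-c_5\big((h+1)\beta+\gamma m\big).$$
By (6), the first term on the right is at least $m\rho_h$ for some $i\le h$. Also $\beta/m\le4c_1\sqrt{\nu^{h+1}/L}$. For this $i$ the left side is thus at least $m(\rho_h-c\mu)_+$, with $c=c_5\max\{4c_1,1\}$. The Cauchy–Schwarz inequality gives
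$$\sum_{t=0}^{L-1}\|\Phi_t\eta\|^2\ge m(\rho_h-c\mu)_+^2,$$
and (8) follows. ∎

**Remark 7.** Let $\mathcal V=\{0\}$. Under $u_t\in Kx_t+\mathcal S$ the state stays in a bounded set, so Theorem 6 can be applied on consecutive intervals. With Theorem 3 and Lemma 4, this shows that *some law in this class ensures (3) for all disturbances if and only if no direction is maskable*. Whenever one does, the rule (7) with suitable $h,\gamma,L$ does too. If $K=0$ and $\mathcal S=\mathcal U$, the class contains every law satisfying the input constraint. We do not claim necessity outside this class.

### 2.5 Regressor under injected noise

The term $\gamma\zeta_t$ will supply excitation on short windows. Call a disturbance block $\omega\in\mathcal W^{k-1}$ *informative* if some trajectory $(x_i,u_i)_{i=0}^{k-1}$ of (1) driven by $\omega$ has $\sum_{i<k}\Phi_i^\top\Phi_i\succ0$. The initial state and inputs are unrestricted in this definition. Let
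$$N_0=\min\{p,\ n_x+n_u\}.$$
For unstructured noise-free models, the sufficiency of $n_x+n_u$ samples is due to van Waarde (2021).

**Lemma 8.** If $k\ge N_0$, every $\omega\in\mathcal W^{k-1}$ is informative.

**Proof.** It suffices to treat $\omega=0$. Indeed, if the initial state and inputs are multiplied by $\alpha$, the information matrix divided by $\alpha^2$ tends to its disturbance-free value as $\alpha\to\infty$.

Let $\Psi(z)$ be a matrix with $q$ columns that is linear in $z=(x,u)$ and satisfies $\bigcap_z\ker\Psi(z)=\{0\}$. Let $d_k$ be the least dimension of $\bigcap_{i<k}\ker\Psi(z_i)$ over disturbance-free trajectories, with $d_0=q$. This dimension is attained outside a proper algebraic subset of the linear space of trajectories. By reachability a trajectory can visit a basis of $\mathbb R^{n_x+n_u}$, so $d_H=0$ for some $H$.

Reachability also implies that $[A(\theta^*)\ B]$ has full row rank, so every trajectory extends backwards as well as forwards. Restriction of trajectories of length $H$ to any subinterval is therefore surjective. Hence one trajectory of length $H$ attains the least dimension on all subintervals simultaneously.

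Suppose $d_k=d_{k+1}>0$. Along this trajectory, the kernel for each subinterval of length $k+1$ equals the kernels for its two subintervals of length $k$. All these kernels then coincide, contradicting $d_H=0$. Thus $d_k$ decreases strictly until it vanishes, and $d_q=0$.

Taking $\Psi=\Phi$ proves the claim for $k\ge p$. Taking $\Psi(z)=z^\top$ gives a trajectory of length $n_x+n_u$ that spans $\mathbb R^{n_x+n_u}$. Its information matrix is positive definite by Assumption 2(a). ∎

From now on, $\zeta_t$ is i.i.d. and uniform on $\mathcal S$. Let $\mathcal G_t$ be the $\sigma$-field generated by the entire disturbance sequence and by $\zeta_k$ for $k<t$.

**Lemma 9.** Let the disturbance sequence be independent of $\{\zeta_t\}$, and let $\gamma>0$. Suppose that, for $t\ge t_0$, $(x_t,u_t)\in\mathcal X\times\mathcal U$ and both $x_t$ and $u_t-\gamma\zeta_t$ are $\mathcal G_t$-measurable. For $\tau\ge t_0$ write $\tau'=\tau+n_x$. Then the following hold, with constants independent of $\tau$.

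(a) $\mathbb E(\Phi_{\tau'}^\top\Phi_{\tau'}\mid\mathcal G_\tau)\succeq\epsilon\mathcal I$ for some $\epsilon>0$.

(b) If $\Omega\subseteq\mathcal W^{k-1}$ is a compact set of informative blocks, there is $C$ such that, on the event $(w_{\tau'},\dots,w_{\tau'+k-2})\in\Omega$,
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_{i=\tau'}^{\tau'+k-1}\Phi_i^\top\Phi_i\Big)\le\delta\ \Big|\ \mathcal G_\tau\Big\}\le C\delta^{1/(2p)}\quad\text{for all }\delta>0.$$

**Proof.** We use the inequality of Brudnyi and Ganzburg (1973). For a convex body $Q\subset\mathbb R^d$, a measurable set $E\subseteq Q$ of positive volume, and a polynomial $q$ of degree at most $r$,
$$\sup_Q|q|\le\big(4d\,\mathrm{vol}(Q)/\mathrm{vol}(E)\big)^r\sup_E|q|.$$

Let $\mathbf u=(u_\tau,\dots,u_{\tau'+k-1})$ and $Q=\mathcal U^{n_x+k}$. Given $\mathcal G_i$, the density of $u_i$ is at most $1/\mathrm{vol}(\gamma\mathcal S)$. Iterated conditioning bounds the density of $\mathbf u$ given $\mathcal G_\tau$ by a constant. Taking $E=\{|q|\le\delta\}\cap Q$, we obtain, for any nonzero $q$ with $\mathcal G_\tau$-measurable coefficients,
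$$\mathbb P\{|q(\mathbf u)|\le\delta\mid\mathcal G_\tau\}\le C_1\big(\delta/\sup\nolimits_Q|q|\big)^{1/r}. \tag{12}$$

Given $x_\tau$ and the disturbances, the states are affine in $\mathbf u$. For (b), let $q$ be the determinant of the information matrix, so that $r=2p$. Unrestricted values of the first $n_x$ inputs can place $x_{\tau'}$ anywhere. Since the block is informative, $q$ is therefore a nonzero polynomial.

Its coefficients depend continuously on $x_\tau$ and the disturbances, which range over the compact set $\mathcal X\times\mathcal W^{n_x}\times\Omega$. Thus $\sup_Q|q|$ has a uniform positive lower bound. The regressors are bounded, so the determinant is at most a constant times the smallest eigenvalue. Now (12) gives (b).

For (a), take $k=1$ and $q=\|\Phi_{\tau'}\eta\|^2$, with the unit vector $\eta$ as a further compact parameter. This polynomial is nonzero by Assumption 2. By (12) it exceeds a uniform positive constant with conditional probability at least $1/2$. ∎

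## 3 Adaptive robust model predictive control

Let $N\ge1$ be the prediction horizon. As in Lu and Cannon (2022a), we assume that a polytopic terminal set $\mathcal X_T\subseteq\mathcal X$ is available with
$$K\mathcal X_T\oplus\mathcal S\subseteq\mathcal U,\qquad A_K(\theta)\mathcal X_T\oplus B(\theta)\mathcal S\oplus F\mathcal W\subseteq\mathcal X_T\quad\forall\theta\in\Theta_0. \tag{13}$$
Any update computed from past data that gives polytopes with $\theta^*\in\Theta_t\subseteq\Theta_{t-1}$ may be used. The nominal parameter $\bar\theta_t$ is the projection of $\bar\theta_{t-1}$ onto $\Theta_t$.

### 3.1 Tube MPC formulation

We treat the probing signal as a disturbance in the tube, following Hernandez Vicente and Trodden (2019) and Lei et al. (2026). To preserve initial feasibility, probing starts at time $N$. Accordingly, let $\mathcal S_t=\{0\}$ for $t<N$ and $\mathcal S_t=\mathcal S$ for $t\ge N$.

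The decision variables are $\mathbf v_t=(v_{0|t},\dots,v_{N-1|t})$ and sets $\mathcal X_{k|t}$. For all $k\in\mathbb N_{[0,N-1]}$ and $\theta\in\Theta_t$ they satisfy
$$\begin{aligned}
&\mathcal X_{0|t}=\{x_t\},\qquad \mathcal X_{N|t}=\mathcal X_T,\\
&\mathcal X_{k|t}\subseteq\mathcal X,\qquad K\mathcal X_{k|t}\oplus\{v_{k|t}\}\oplus\mathcal S_{t+k}\subseteq\mathcal U,\\
&A_K(\theta)\mathcal X_{k|t}\oplus B(\theta)\big(\{v_{k|t}\}\oplus\mathcal S_{t+k}\big)\oplus F\mathcal W\subseteq\mathcal X_{k+1|t}.
\end{aligned} \tag{14}$$
We allow any tube parameterization that can represent $\mathcal X_T$ and makes these constraints linear. One example is $\{z_{k|t}\}\oplus\alpha_{k|t}\mathcal X_T$ with $\alpha_{k|t}\ge0$.

The nominal cost is
$$J(x,\mathbf v,\theta)=\sum_{k=0}^{N-1}l(\bar x_k,K\bar x_k+v_k)+V_f(\bar x_N,\theta),$$
where $\bar x_0=x$ and $\bar x_{k+1}=A_K(\theta)\bar x_k+B(\theta)v_k$. Here $l$ is a positive definite quadratic form, and $V_f(\cdot,\theta)$ is the quadratic form solving $V_f(x,\theta)=V_f(A_K(\theta)x,\theta)+l(x,Kx)$.

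### 3.2 PE condition

Balanced probing is applied in *bursts* of length $L$ and period $N_b\ge L$, that is, at the times
$$\mathcal T=\bigcup_{i\ge0}\mathbb N_{[N+iN_b,\ N+iN_b+L-1]}.$$
The fraction $L/N_b$ may be arbitrarily small. The only further constraint is the linear condition
$$v_{k|t}\in\mathcal V\qquad\text{whenever }t+k\in\mathcal T. \tag{15}$$
The choice $\mathcal V=\{0\}$ gives the weakest non-masking requirement. At the other extreme, $\mathcal V\supseteq\mathcal U\oplus(-K\mathcal X)$ makes (15) redundant.

**Algorithm 1 (Adaptive MPC with balanced probing).** Choose $h\ge0$, $\gamma\in(0,1]$, $N_b\ge L\ge1$ and $\bar\theta_0\in\Theta_0$. At each time $t\ge0$:

1. Measure $x_t$. If $t>0$, update $\Theta_t$ and $\bar\theta_t$.
2. Solve the quadratic program $\mathcal P_t$: minimize $J(x_t,\mathbf v_t,\bar\theta_t)$ subject to (14) and (15). Let $v_t$ be the optimal $v_{0|t}$.
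3. If $t<N$, set $s_t=0$. If $t\in\mathcal T$, compute $s_t$ from (7), restarted at the beginning of each burst. Otherwise set $s_t=\gamma\zeta_t$.
4. Apply $u_t=Kx_t+v_t+s_t$.

At $t=0$ the horizon contains no probing and (15) is void. For the same terminal set and tube parameterization, $\mathcal P_0$ therefore has the same feasible initial states as the initial problem of Lu and Cannon (2022a). Later problems are tightened by $\mathcal S$.

### 3.3 Recursive feasibility and input-to-state stability

Both properties follow from standard tube MPC arguments.

**Proposition 10 (Recursive feasibility).** If $\mathcal P_0$ is feasible, then $\mathcal P_t$ is feasible and $(x_t,u_t)\in\mathcal X\times\mathcal U$ for all $t$ and all realizations of $w$ and $\zeta$.

**Proof.** Suppose $\mathcal P_t$ is feasible. Since $s_t\in\mathcal S_t$ and $\theta^*\in\Theta_t$, (14) gives $(x_t,u_t)\in\mathcal X\times\mathcal U$ and $x_{t+1}\in\mathcal X_{1|t}$. At time $t+1$ consider
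$$\mathbf v^+=(v_{1|t},\dots,v_{N-1|t},0),\qquad\big(\{x_{t+1}\},\mathcal X_{2|t},\dots,\mathcal X_{N|t},\mathcal X_T\big).$$
The sets $\mathcal S_{t+k}$ and the condition (15) depend only on absolute time, and $\Theta_{t+1}\subseteq\Theta_t$. The first $N-1$ stages are therefore feasible. The last stage is feasible by (13) and $0\in\mathcal V$. ∎

**Proposition 11 (Stability).** There are $C>0$ and $\alpha\in(0,1)$ such that, whenever $\mathcal P_0$ is feasible,
$$\|x_t\|^2\le C\alpha^t\|x_0\|^2+C\max_{k<t}\big(\|Fw_k+Bs_k\|+\|\bar\theta_k-\theta^*\|\big),\qquad t\ge1.$$

**Proof.** By (13), stability and closedness, $0\in\mathcal X_T$. Hence $\mathcal X_T$ contains $\bigoplus_{k<n_x}A_K^kB\mathcal S$, which is a neighbourhood of the origin by reachability. On $\mathcal X_T$ the choice $\mathbf v=0$ is feasible, and the cost is bounded over all feasible points. The optimal cost $J_t$ thus satisfies $a_1\|x_t\|^2\le J_t\le a_2\|x_t\|^2$, where $0<a_1<a_2$ and $l(x,u)\ge a_1\|x\|^2$.

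Let $\bar x_1$ be the nominal successor of $x_t$. The equation for $V_f$ gives $J(\bar x_1,\mathbf v^+,\bar\theta_t)\le J_t-a_1\|x_t\|^2$. Moreover,
$$x_{t+1}-\bar x_1=Fw_t+Bs_t+\Phi(x_t,Kx_t+v_t)(\theta^*-\bar\theta_t),\qquad\|\bar\theta_{t+1}-\bar\theta_t\|\le\|\theta^*-\bar\theta_t\|.$$
The function $J$ is Lipschitz for bounded $(x,\mathbf v)$ and $\theta\in\Theta_0$. Consequently, for some $a_3$,
$$J_{t+1}\le(1-a_1/a_2)J_t+a_3\big(\|Fw_t+Bs_t\|+\|\bar\theta_t-\theta^*\|\big).$$
Iterating proves the claim. ∎

### 3.4 Closed loop satisfaction of the PE condition

For an i.i.d. disturbance, let $N_*$ be the least $k$ for which some informative block in $\mathcal W^{k-1}$ has all its entries in the support of $w_t$. A rank count and Lemma 8 give
$$\lceil p/n_x\rceil\le N_*\le N_0=\min\{p,\ n_x+n_u\}. \tag{16}$$

**Theorem 12.** Let Assumptions 1–3 and (13) hold, and let $\mathcal P_0$ be feasible. Algorithm 1 has the following properties.

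**(a) Every disturbance sequence.** If no direction is maskable, then $h,\gamma,L$ can be chosen so that $\rho_h>0$, $L\ge2h$ and $c\mu\le\rho_h/2$. For any such choice and any $N_u\ge N_b+L-1$,
$$\epsilon_t\ge L\rho_h^2/8\qquad\text{for all }t\ge N+N_u-1,$$
for every disturbance sequence in $\mathcal W$ and every realization of $\zeta$.

When $\mathcal V=\{0\}$, this hypothesis holds whenever some causal law $u_t\in Kx_t+\mathcal S$ satisfies (3) with positive probability under an i.i.d. disturbance with support $\mathcal W$.

The remaining parts allow any tuning and need no masking condition. They assume that the disturbance sequence is independent of $\{\zeta_t\}$.

**(b) Short windows.** There is $\epsilon>0$ such that $\mathbb E(\Phi_t^\top\Phi_t)\succeq\epsilon\mathcal I$ for all $t\ge N+n_x$. If $N_u\ge N_0$, there is $C$ such that
$$\mathbb P\{\epsilon_t\le\delta\}\le C\delta^{1/(2p)}\qquad\text{for all }\delta>0,\ t\ge N+n_x+N_u-1.$$
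In particular, almost surely $\epsilon_t>0$ at all these times.

**(c) The shortest window.** Let $w_t$ be i.i.d. If $N_u\ge N_*$, there is $\epsilon_\Phi>0$ such that $\mathbb E(\epsilon_t)\ge\epsilon_\Phi$ for all $t\ge N+n_x+N_u-1$. If $N_u<N_*$, then $\epsilon_t=0$ almost surely under every control law.

**(d) Logarithmic windows.** For $N_u(t)=\lceil9(n_x+N_0)\ln t\rceil$, there is a constant $\epsilon'>0$ such that $\liminf_{t\to\infty}\epsilon_t/N_u(t)\ge\epsilon'$ almost surely.

**Proof.** Proposition 10 gives $(x_t,u_t)\in\mathcal X\times\mathcal U$ at all times.

(a) Lemma 4 provides $h$ with $\rho_h>0$, and $\mu\to0$ as $L\to\infty$ and $\gamma\to0$. By (15), $v_t\in\mathcal V$ during each burst. Theorem 6 therefore bounds the information matrix of each burst below by $(L\rho_h^2/8)\mathcal I$. Every interval of length $N_b+L-1$ starting at or after time $N$ contains a complete burst, which proves the bound. The last statement is the contrapositive of Theorem 3.

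For the remaining parts, note that $x_t$, $v_t$ and, during bursts, $j_t$ are determined before $\zeta_t$ is drawn. Thus Lemma 9 applies with $t_0=N$.

(b) The first statement follows from Lemma 9(a). For the second, apply Lemma 9(b) to the last $N_0$ steps of the window. Lemma 8 permits the choice $\Omega=\mathcal W^{N_0-1}$.

(c) The informative blocks form a relatively open subset of $\mathcal W^{N_*-1}$. By the definition of $N_*$, this subset contains a compact set $\Omega$ of probability $\pi>0$. Choose $\delta>0$ so that the bound in Lemma 9(b) is at most $1/2$. Applying that lemma to the last $N_*$ steps of the window gives $\mathbb E(\epsilon_t)\ge\pi\delta/2$.

If $N_u<N_*$, the disturbance block within a window is almost surely not informative. The information matrix is then singular whatever the state and inputs are.

(d) For large $t$, the window lies after time $N$ and contains $m=\lfloor N_u(t)/(n_x+N_0)\rfloor\ge9\ln t-1$ disjoint blocks of length $n_x+N_0$. By Lemmas 8 and 9, there is $\delta_0>0$ such that each block has information matrix at least $\delta_0\mathcal I$ with probability at least $1/2$, conditionally on the preceding blocks. The Azuma–Hoeffding inequality gives
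$$\mathbb P\{\epsilon_t<\delta_0m/4\}\le e^{-m/8}\le e^{1/8}t^{-9/8}.$$
These probabilities are summable. The Borel–Cantelli lemma proves the claim with $\epsilon'=\delta_0/(4(n_x+N_0))$. ∎

Part (b) gives the expected-information PE condition used by Lu and Cannon (2022a) on every window ending at or after $N+n_x$. Part (c) bounds the expected PE coefficient itself, starting $n_x$ steps later than their statement. The window condition $N_u>n_x$ used there does not suffice for this in general. If all entries of $A$ and $B$ are unknown, (16) gives $N_*=n_x+n_u$.

Under the hypotheses of Theorem 3, no law in the class considered there can reduce the order $\ln t$ in part (d). Part (d) also supplies the excitation required by Lemma 1. The exact set-membership estimate therefore converges almost surely under the disturbance assumption of that lemma.

The tuning in part (a) involves $\rho_h$, which depends on $\theta^*$. If no parameter in $\Theta_0$ admits masking, Lemma 4 gives a tuning valid for all of them. Alternatively, the controller can tune itself.

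**Corollary 13.** Let Assumptions 1–3 and (13) hold, let $\mathcal P_0$ be feasible, and suppose no direction is maskable. Modify Algorithm 1 so that bursts are separated by a fixed gap of $N_g\ge N$ steps, and each burst uses
$$(h,\gamma,L)=(\ell,\ 1/\ell,\ \ell^4\nu^{\ell+1}).$$
Here $\ell-1$ is the number of earlier bursts whose information matrix had an eigenvalue below 1. Then Propositions 10 and 11 remain valid. There is also a window length $N_u$, independent of the realizations of $w$ and $\zeta$, such that $\epsilon_t\ge1$ for all $t\ge N+N_u-1$.

**Proof.** Since $N_g\ge N$, the burst times within the prediction horizon are always known. The proofs of Propositions 10 and 11 are therefore unchanged.

At level $\ell$ we have $\mu=(\ell+1)/\ell^2+1/\ell\to0$, while $\rho_\ell$ is nondecreasing and eventually positive. By (8), there is a level $\ell_*$, with burst length $L_*$, at which every burst has information matrix at least $\mathcal I$. Hence $\ell\le\ell_*$ always, and at most $\ell_*-1$ bursts fail the test. Every window of length $(\ell_*+1)(L_*+N_g)$ starting at or after time $N$ contains at least $\ell_*$ complete bursts, one of which passes. ∎

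## 4 Examples

Both examples are analytical.

**An exact threshold.** The example of Lorenzen et al. (2019) and Lu and Cannon (2022a) has
$$A_0=\begin{bmatrix}0.5&0.2\\-0.1&0.6\end{bmatrix},\quad A_1=\begin{bmatrix}0.042&0\\0.072&0.03\end{bmatrix},\quad A_2=\begin{bmatrix}0.015&0.019\\0.009&0.035\end{bmatrix},$$
with $A_3=0$, $B_0=[0\ \ 0.5]^\top$, $B_1=B_2=0$ and $B_3=[0.04\ \ 0.054]^\top$. The remaining data are $K=[0.017\ \ {-0.41}]$, $\Theta_0=[-1,1]^3$, $\theta^*=[0.8\ \ 0.2\ \ {-0.5}]^\top$, $F=\mathcal I$ and $\mathcal W=[-0.05,0.05]^2$. The constraints are $[x]_2\ge-0.3$ and $u\le1$, to which we add loose bounds for compactness. Let $\mathcal S=[-\bar s,\bar s]$.

A maskable direction has $D_\eta=0$, so $[\eta]_3=0$. In that case
$$10^6\det C_\eta=1260[\eta]_1^2+552[\eta]_1[\eta]_2+354[\eta]_2^2>0,$$
which forces $\mathcal M=\{0\}$. Since $B=[-0.02\ \ 0.473]^\top$, this set satisfies (4) exactly when $0.473\,\bar s\le0.05$, whatever $\mathcal V$ is. Thus no direction is maskable if and only if
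$$\bar s>0.05/0.473\approx0.1057.$$
The same calculation on trees of depth one shows that $\rho_1>0$ above this threshold.

For $\bar s\le0.15$, the set $\mathcal X_T=[-0.3,0.3]^2$ satisfies (13). Evaluation at the vertices bounds the two successor coordinates in magnitude by $0.294$ and $0.293$, and the input by $0.279$. For $0.05/0.473<\bar s\le0.15$, Algorithm 1 with $h=1$, small $\gamma$ and large $L$ therefore ensures (3) for all disturbances, even with (15) omitted.

At the amplitude $\bar s=0.005$ used by Lu and Cannon, no signal added to $Kx_t$ can ensure (3). Parts (b)–(d) of Theorem 12 still apply. Here $N_*=2$, by (16) and the choice $x_0\ne0$, $u_0=0$, $u_1\ne0$.

**Feedback in the probing signal can be essential.** Consider
$$[x_{t+1}]_1=[x_t]_2+u_t,\qquad[x_{t+1}]_2=\theta^*[x_t]_1+w_t,$$
with $\Theta_0=[1/4,1/2]$, $K=0$, $\mathcal W=[-1,1]$ and $\mathcal U=\mathcal S=[-\bar s,\bar s]$, where $0<\bar s\le1$. The assumptions hold with $P=\mathrm{diag}(1,2)$ and $\mathcal X=\mathcal X_T=[-4,4]\times[-3,3]$. The regressor is $[\,0\ \ [x_t]_1]^\top$.

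The two tree states at depth one have first coordinates that differ by $2\bar s$. Hence $\rho_1\ge\bar s$, and Algorithm 1 with suitable tuning ensures (3) however small $\bar s$ is.

Now let $w_t$ be i.i.d. and uniform, and let the input sequence be independent of the disturbance sequence. This covers periodic signals and white noise. We have
$$[x_{t+2}]_1=\theta^*[x_t]_1+w_t+u_{t+1}.$$
For every $\delta>0$ there are almost surely arbitrarily long runs with $|w_t+u_{t+1}|\le\delta$. Every such input therefore has $\liminf_t\epsilon_t=0$ almost surely, for every fixed window length.

## 5 Conclusions

For linear feedback with an injected signal in a given polytope, persistent excitation can be guaranteed against all bounded disturbances exactly when no parameter direction is maskable. Under this condition a model-free balancing rule provides the guarantee within a recursively feasible, input-to-state stable tube MPC scheme based on a quadratic program. Under i.i.d. disturbances, the same scheme attains the shortest possible window for a positive expected PE coefficient.

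The sufficient burst length is of order $(h+1)^2\nu^{h+1}/\rho_h^2$, and we do not claim that it is optimal. Shortening it, and extending the necessity result to all constraint-satisfying controllers, remain open.
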